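Claude

*Autonomous unpublished manuscript*

Research article

# Sharp pointwise rates for functional time series that are locally stationary and mixing along every index

**Abstract:** Agua and Bouzebda define local stationarity of a functional time series through a single index. We determine how far such assumptions carry when they hold for every index in a $d$-dimensional space, with a stationary approximation that may depend on the index. Under standard small-ball bounds, the pointwise minimax rate for a $\beta$-Hölder local density of the $d$ scores is $T^{-\beta/\nu}$. Here $\nu=3\beta+d+1+d/\rho$ if local stationarity (with $\rho\ge1$ moments) and weak dependence hold jointly, $\nu=3\beta+2d+1/\rho$ if local stationarity holds only index by index, and $\nu=3\beta+3d-1+1/\rho$ if both hold only index by index. The main tool is a construction of strongly dependent sequences whose one-dimensional projections are all exactly independent sequences. For stationary sequences with i.i.d. projections it gives the tomographic rate $T^{-\beta/(2\beta+2d-1)}$, although the full vectors are observed. For time-varying regression on the scores, with $\beta\le1$ and a design density bounded below, the usual rate $T^{-\beta/(2\beta+d+1)}$ survives the index-wise assumptions if and only if $d\le2\beta+1$.

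**Keywords:** minimax lower bounds; kernel regression; functional time series; locally stationary process; single index model; Radon transform

**Mathematics Subject Classification:** 62G07, 62G08, 62M10, 62R10

## 1. Introduction

Locally stationary processes, in the sense of Dahlhaus [5], are close to stationary processes over short periods. Vogt [18] developed kernel regression for them in finite dimension, and van Delft and Eichler [17] extended the notion to curves. Kurisu [10], building on the stationary theory of Masry [12], obtained rates and a central limit theorem for regression on such curves.

Agua and Bouzebda [1] replaced the norm by the semi-metric $d_\theta(x,y)=|\langle\theta,x-y\rangle|$, both in the estimator and in the definition of local stationarity. They state their rates uniformly over a set of indices $\theta$ and present the framework as a generalization of [10]. Two improvements suggest themselves. First, the estimator for a given $\theta$ sees the curves only through $\langle\theta,X_{t,T}\rangle$, so mixing could also be assumed for that series alone. Second, a law is determined by its projections. One might therefore expect assumptions that hold along every index to give the usual rates for several indices at once.

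For single distributions, the gap between projections and the full law is well studied. Sharp or nearly sharp comparisons between Wasserstein distances and their sliced versions are given in [4, 15, 19]. Minimax density estimation from independent, drifting observations is treated in [13], where the drift is measured by norms of the densities rather than by couplings. It is also folklore that independence cannot be checked on projections: a standard Gaussian vector in the plane and its rotation by a right angle have independent projections in every direction. We are not aware of earlier minimax results under index-wise local stationarity or index-wise independence.

### 1.1. Paper contribution

We find the exact cost of each of the two weakenings for the kernel average that estimates the local density (Theorem 3.1). In the denominator of the exponent, index-wise local stationarity adds $(d-1)(1-1/\rho)$, and index-wise weak dependence adds a further $d-1$. Both costs vanish for one index. The lower bounds hold for all estimators.

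The second cost is already present for strictly stationary sequences whose projections are all i.i.d. (Theorem 3.2). Such a sequence can have a smooth positive density and still, with probability bounded below, miss a fixed ball of radius almost $n^{-1/(2d-1)}$ for $n$ steps (Theorem 3.3). For i.i.d. vectors the corresponding radius is $n^{-1/d}$. This determines when the regression rate extends from one index to $d$ indices (Theorem 3.4).

Several ingredients come from elsewhere. The upper bounds use filtered back-projection, as in statistical tomography [8, 9]. Sums of one-dimensional perturbations in separated directions appear in [15]. Hiding a drift from an observer by feedback is an idea from models of insider trading [2, 11]. The new step is to run one feedback rule per direction, so that the drift is hidden exactly from all directions at once (Lemmas A.1–A.3).

### 1.2. Paper organization

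Section 2 describes the model and the conditions. Section 3 states the results, Section 4 tabulates the exponents, and Section 5 lists what remains open. The proofs are in Appendix-A and the auxiliary lemmas in Appendix-B.

### 1.3. Notations

Constants $c,C>0$ may depend on the fixed parameters $d,\beta,\rho,\gamma,L,u_0$ and on the kernel, and may change from line to line. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$. The Euclidean norm is $|\cdot|$, the unit sphere of $\mathbb R^d$ is $\mathbb S$, and $\|V\|_\rho$ is the $L^\rho$ norm of $|V|$. The Fourier transform is $\mathcal Fg(\xi)=\int e^{i\xi\cdot x}g(x)\,dx$. For $\beta>0$, $\|\cdot\|_{C^\beta}$ is the usual Hölder norm, with derivatives up to order $\lceil\beta\rceil-1$. The *overlap* of two laws is $\int\min(dP,dQ)$.

## 2. Settings

### 2.1. Model

Let $X_{1,T},\dots,X_{T,T}$ take values in a separable Hilbert space $\mathcal H$. Fix orthonormal $e_1,\dots,e_d\in\mathcal H$ and define the scores
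$$Z_t=(\langle e_1,X_{t,T}\rangle,\dots,\langle e_d,X_{t,T}\rangle).$$
We identify unit indices in the span of the $e_i$ with $\theta\in\mathbb S$, so that $\langle\theta,X_{t,T}\rangle=\theta\cdot Z_t$. Fix $u_0\in(0,1)$ and put $t_0=\lceil u_0T\rceil$. After a translation, the point of estimation is the origin.

The first target is $f_{t_0}(0)$, where $f_t$ is the density of $Z_t$. It is the quantity estimated by the $d$-index version of the kernel average [1, (3.4)] with unit weights. The second target is $m(u_0,0)$ in the model
$$Y_t=m(t/T,Z_t)+\sigma(t/T,Z_t)\varepsilon_t,\qquad t=1,\dots,T. \tag{2.1}$$
The $\varepsilon_t$ are i.i.d., have mean zero and variance one, and are independent of the curves. For $d=1$ this is the model of [1]. Estimators may use the entire curves.

### 2.2. Local stationarity

Fix $\rho\in[1,\infty]$ and $L\ge1$.

**Definition 2.1.** A sequence $V_1,\dots,V_T$ in $\mathbb R^p$ is *locally stationary* if, for each $u\in[0,1]$, there is a strictly stationary sequence $(V_t^{(u)})$, on a possibly enlarged probability space, such that
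$$\|V_t-V_t^{(u)}\|_\rho\le L\big(|t/T-u|+1/T\big),\qquad t=1,\dots,T .$$

For $V_t=Z_t$, this is the condition of [10, 18] at sample size $T$. For $V_t=\theta\cdot Z_t$, it is the condition of [1, Definition 2.1]. When we impose the latter for every $\theta$, the approximating sequence may depend on $\theta$. This matters, because one approximation common to all $\theta\in\mathbb S$ would give back the first condition, with $dL$ in place of $L$.

### 2.3. Mixing condition

Fix $\gamma\ge2$. Let $\alpha(k)$ be the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over all $t$, all $E\in\sigma(V_s:s\le t)$ and all $F\in\sigma(V_s:s\ge t+k)$.

**Definition 2.2.** A sequence $V_1,\dots,V_T$ in $\mathbb R^p$ is *weakly dependent* if $\alpha(k)\le Lk^{-\gamma}$ for $k\ge1$, and
$$\mathbb P(|V_s|\le\ell,\ |V_t|\le\ell)\le L\ell^{2p}\qquad(s\ne t,\ \ell>0). \tag{2.2}$$

The two requirements correspond to the mixing rate in (E2) and to condition (M3) of [1, 10].

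## 3. Main results

### 3.1. Kernel estimation for local densities

**Assumption 3.1.** (Marginal laws)

- (D1) Each $Z_t$ has a density $f_t$ with $\|f_t\|_{C^\beta}\le L$.
- (D2) $\mathbb P(|\theta\cdot Z_t|\le\ell)\le L\ell$ for all $t$, all $\theta\in\mathbb S$ and all $\ell>0$.

No smoothness in time is assumed beyond local stationarity. We consider three classes $\mathcal P_1\supset\mathcal P_2\supset\mathcal P_3$ of laws satisfying Assumption 3.1.

- $\mathcal P_1$: for every $\theta\in\mathbb S$, the sequence $(\theta\cdot Z_t)$ is locally stationary and weakly dependent.
- $\mathcal P_2$: in addition, $(Z_t)$ is weakly dependent.
- $\mathcal P_3$: in addition, $(Z_t)$ is locally stationary.

Set
$$\tau_1=\tau_2=d+\frac1\rho,\qquad \tau_3=1+\frac d\rho,\qquad v_1=2d-1,\qquad v_2=v_3=d,$$
and $\nu_i=3\beta+\tau_i+v_i$.

Let $K$ be a real radial Schwartz function with $\mathcal FK=1$ near the origin. With $I=\{1\le t\le T:|t-t_0|\le Tb\}$, define
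$$\hat f=\frac1{|I|h^d}\sum_{t\in I}K(Z_t/h). \tag{3.1}$$

**Proposition 3.1.** *For $i=1,2,3$, $0<h\le1$ and $1/T\le b\le1$, uniformly over $\mathcal P_i$,*
$$|\mathbb E\hat f-f_{t_0}(0)|\lesssim h^\beta+bh^{-\tau_i},\qquad \operatorname{Var}\hat f\lesssim\frac1{|I|h^{v_i}}.$$
*The variance bound holds for any radial Schwartz kernel and any nonempty set $I$ of times, and it does not use local stationarity.*

### 3.2. Minimax rates

From now on $L\ge L_0$, where $L_0$ depends only on $d$ and $\beta$.

**Theorem 3.1.** *Let $d\ge1$, $\beta>0$ and $\rho\in[1,\infty]$. For $i=1,2,3$, as $T\to\infty$,*
$$\inf_{\tilde f}\ \sup_{\mathcal P_i}\ \mathbb E|\tilde f-f_{t_0}(0)|\asymp T^{-\beta/\nu_i}.$$
*The rate is attained by (3.1) with $h=T^{-1/\nu_i}$ and $b=h^{\beta+\tau_i}$. For $i=2,3$, the lower bound holds already for independent $Z_t$. For $i=1$, it holds already for laws under which every $(\theta\cdot Z_t)_{t\le T}$ is an independent sequence.*

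**Remark 3.1.** We have $\nu_2-\nu_3=(d-1)(1-1/\rho)$. Thus, even for independent curves, local stationarity along every index gives the same rate as local stationarity in norm if and only if $d=1$ or $\rho=1$.

**Remark 3.2.** In [1], local stationarity and (2.2) are index-wise, while the mixing rate is joint. The corresponding class lies between $\mathcal P_2$ and $\mathcal P_1$, so no estimator improves on $T^{-\beta/\nu_2}$ there. Bounding the covariances in Lemma B.2(a) by $C\min(h^d,k^{-\gamma})$ replaces $v_2$ by $d+d/\gamma$ and gives the upper bound $T^{-\beta/(\nu_2+d/\gamma)}$. We do not close this gap.

### 3.3. Stationary sequences with independent projections

Let $\mathcal S$ be the class of strictly stationary sequences $(Z_t)$ that satisfy Assumption 3.1 and for which $(\theta\cdot Z_t)$ is i.i.d. for every $\theta\in\mathbb S$. Write $f$ for the marginal density.

**Theorem 3.2.** *Let $d\ge2$ and $\beta>0$. For estimators based on $Z_1,\dots,Z_T$,*
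$$\inf_{\tilde f}\ \sup_{\mathcal S}\ \mathbb E|\tilde f-f(0)|\asymp T^{-\beta/(2\beta+2d-1)}.$$

This exponent is familiar from Radon inversion [9], where only projections are observed. Here the vectors are observed in full, and the loss comes from their dependence alone.

**Remark 3.3.** Integrated squared error does not detect this loss. The variance of $\sum_te^{i\xi\cdot Z_t}$ involves only one projection. By Plancherel's identity, a kernel estimator therefore has exactly the same mean integrated squared error under a law in $\mathcal S$ as under i.i.d. sampling from $f$.

**Theorem 3.3.** *Let $d\ge2$ and $\beta>0$. For every large $n$, there is a sequence in $\mathcal S$ with $f\ge1/L$ on the unit ball such that*
$$\mathbb P\Big(\min_{1\le t\le n}|Z_t|\ge c\,n^{-1/(2d-1)}(\log n)^{-3}\Big)\ge\frac19 .$$
*Conversely, every sequence in $\mathcal S$ with $f\ge1/L$ on the unit ball satisfies $\mathbb P(\min_{1\le t\le n}|Z_t|>h)\lesssim(nh^{2d-1})^{-1}$ for $0<h\le1$.*

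### 3.4. Kernel estimation for regression functions

**Assumption 3.2.** (Regression model)

- (R1) The design belongs to $\mathcal P_1$, and $f_t\ge1/L$ on the unit ball for all $t$.
- (R2) $0<\beta\le1$, $|\sigma|\le L$, and $|m(u,z)-m(u',z')|\le L(|u-u'|^\beta+|z-z'|^\beta)$.

Let $\mathcal R$ be the resulting class of models (2.1). Let $\hat m$ be the average of the $Y_t$ with $|t/T-u_0|\le h$ and $|Z_t|\le h$, or zero if there are none. This is the Nadaraya–Watson estimator with box kernels.

**Theorem 3.4.** *Let $d\ge1$ and $0<\beta\le1$. For $1/T\le h\le1$,*
$$\sup_{\mathcal R}\ \mathbb P\big(|\hat m-m(u_0,0)|>(2L+1)h^\beta\big)\lesssim\frac1{Th^{2\beta+d+1}}+\frac1{Th^{2d}}. \tag{3.2}$$
*Put $r_T=\max\{T^{-1/(2\beta+d+1)},\ T^{-1/(2d)}(\log T)^{-3}\}$. For large $T$,*
$$\inf_{\tilde m}\ \sup_{\mathcal R}\ \mathbb P\big(|\tilde m-m(u_0,0)|\ge c\,r_T^\beta\big)\ge\frac1{18}. \tag{3.3}$$
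*The bound (3.3) holds already for Gaussian errors and designs in $\mathcal S$. In particular, the rate $T^{-\beta/(2\beta+d+1)}$ is attainable over $\mathcal R$ at every fixed confidence level if and only if $d\le2\beta+1$. Otherwise the minimax rate is $T^{-\beta/(2d)}$, up to a factor $(\log T)^{3\beta}$.*

So the usual rate extends to two indices exactly when $\beta\ge1/2$, and to three indices only for Lipschitz links. For $\beta\le1$ it never extends to four or more.

**Remark 3.4.** In all lower bounds we take $X_{t,T}=\sum_iZ_{t,i}e_i$. One may add an independent i.i.d. sequence of curves orthogonal to $e_1,\dots,e_d$. Local stationarity and independence of $(\langle\theta,X_{t,T}\rangle)$ then hold for every unit $\theta\in\mathcal H$. Since the lower bounds are pointwise, they also apply to uniform losses.

## 4. Numerical illustration

Table 1 lists the exponents given by Theorems 3.1 and 3.4. They are exact values, not simulation results. The case $d=4$ corresponds to the four basis functions that span the index in the experiment of [1].

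**Table 1.** Exponent $s$ of the rate $T^{-s}$ for $\beta=1$ and $\rho=2$, ignoring logarithms.

| $d$ | Density, $\mathcal P_3$ | Density, $\mathcal P_2$ | Density, $\mathcal P_1$ | Regression, i.i.d. design | Regression, $\mathcal R$ |
|---|---|---|---|---|---|
| 1 | 2/11 | 2/11 | 2/11 | 1/4 | 1/4 |
| 2 | 1/7 | 2/15 | 2/17 | 1/5 | 1/5 |
| 4 | 1/10 | 2/23 | 2/29 | 1/7 | 1/8 |

## 5. Concluding remarks

For one index, nothing is lost by stating the assumptions through $d_\theta$. For several indices, such assumptions still give polynomial rates, but these can be strictly slower than under joint assumptions, and no choice of estimator removes the loss.

Three questions remain. The first is the exact exponent for the intermediate class of Remark 3.2. The second is the logarithmic factor in Theorems 3.3 and 3.4. The third is the rate when the assumptions hold for all $k$-dimensional projections with $1<k<d$. Our construction does not cover that case, because it uses the fact that distinct lines through the origin meet only there.

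## A. Appendix-A

We first prove the upper bounds. We then give the construction and deduce the lower bounds from it.

**Proof of Proposition 3.1.** The kernel integrates to one and its higher moments vanish. Hence (D1) gives $|h^{-d}\mathbb EK(Z_{t_0}/h)-f_{t_0}(0)|\lesssim h^\beta$.

Suppose that $(V_t)$ is locally stationary, and take $u=t_0/T$. The variables $V_t^{(u)}$ and $V_{t_0}^{(u)}$ have the same law. Gluing the two couplings along this law gives a coupling of $V_t$ and $V_{t_0}$ at $L^\rho$ distance at most $3Lb$, for every $t\in I$.

Apply Lemma B.2 with $p=d$, $V_t=Z_t$ and $G=K$. Part (a) gives $\operatorname{Var}\hat f\lesssim(|I|h^d)^{-1}$ on $\mathcal P_2$. Part (b) bounds the bias due to time averaging by $Cbh^{-1-d/\rho}$ on $\mathcal P_3$.

On $\mathcal P_1$, expand $K$ by Lemma B.1 and apply Lemma B.2 with $p=1$, $V_t=\theta\cdot Z_t$ and $G=\kappa_k$. The bias due to time averaging is at most
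$$C\sum_{k\ge0}h_k^{-d}\,b\,h_k^{-1/\rho}\lesssim bh^{-d-1/\rho}.$$
Minkowski's inequality gives
$$(\operatorname{Var}\hat f)^{1/2}\lesssim\sum_{k\ge0}h_k^{-d}(h_k/|I|)^{1/2}\lesssim(|I|h^{2d-1})^{-1/2}.\qquad\square$$

### The construction

Let $d\ge2$, and let $q$, $f_*$, $\psi$ and $s_0$ be as in Lemma B.5. Take $0<r\le h$ with $h^2/r$ smaller than a suitable constant. Choose a maximal family $\theta_1,\dots,\theta_J\in\mathbb S$ such that
$$\operatorname{dist}(\theta_k,\mathbb R\theta_j)\ge3h^2/r\qquad(k\ne j).$$
A volume comparison gives $J\asymp(r/h^2)^{d-1}$, and we may assume that $J\ge3$ and $h<1$. Put
$$\psi_j(x)=\psi(\theta_j\cdot x/h),\qquad g_j=f_*\psi_j,\qquad \Phi=\frac1J\sum_{j=1}^J\psi_j,\qquad q_r=r^{-d}q(\cdot/r).$$

The transform $\mathcal Fg_j$ vanishes outside
$$S_j=\{s\theta_j+w:\ |s|\ge1/h,\ |w|\le1\}.$$
Let $C_j=\{\xi:\operatorname{dist}(\xi,\mathbb R\theta_j)\le h/r\}$. For $k\ne j$, points of $S_k$ are at distance at least $3h/r-1>h/r$ from $\mathbb R\theta_j$. Thus $S_k\cap C_j=\emptyset$. It follows that, for every bounded measurable $F$,
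$$\int F(\theta_j\cdot x)\,e^{i\xi\cdot x}g_k(x)\,dx=0\qquad(k\ne j,\ \xi\in C_j). \tag{A.1}$$
Indeed, the image of the finite complex measure $e^{i\xi\cdot x}g_k(x)dx$ under $x\mapsto\theta_j\cdot x$ has Fourier transform $s\mapsto\mathcal Fg_k(\xi+s\theta_j)$. This is zero because $\xi+s\theta_j\in C_j$.

We use $0\notin S_j$, then (A.1) with $\xi=0$, and then the bound on the projected densities of $f_*$. These give, respectively,
$$\int f_*\psi_j=0,\qquad \int f_*\psi_j\psi_k=0\quad(k\ne j),\qquad \int f_*\psi_j^2\lesssim h. \tag{A.2}$$

A *rule* of length $n$ is a sequence $\lambda$ of measurable maps $\lambda_t:[-1,1]^{t-1}\to[-1/J,1/J]$, $t\le n$. Define $D_0^\lambda=1$ and
$$D_t^\lambda(y_1,\dots,y_t)=\prod_{s\le t}\big(1+\lambda_s(y_1,\dots,y_{s-1})\,y_s\big).$$
Under the law $Q_\lambda$, generate $U_1,\dots,U_n$ successively. Given the past, $U_t$ has density
$$f_*(x)\Big\{1+\sum_{j=1}^J\lambda_t\big(\psi_j(U_1),\dots,\psi_j(U_{t-1})\big)\,\psi_j(x)\Big\}. \tag{A.3}$$
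This function lies between $0$ and $2f_*$ and integrates to one. Finally, set $Z_t=U_t+rN_t$, where the $N_t$ are i.i.d. with density $q$ and independent of $(U_t)$.

If the rule is deterministic, say $\lambda_t=a_t/J$, then the $Z_t$ are independent with densities $\{f_*(1+a_t\Phi)\}*q_r$.

The first lemma says that each direction sees only one of the $J$ terms in (A.3).

**Lemma A.1.** *For every $\theta\in\mathbb S$ there is a $j$ with the following property. For every rule $\lambda$, the law of $(\theta\cdot Z_t)_{t\le n}$ under $Q_\lambda$ is the law it would have if $(U_1,\dots,U_n)$ had density*
$$D_n^\lambda\big(\psi_j(x_1),\dots,\psi_j(x_n)\big)\prod_{t\le n}f_*(x_t). \tag{A.4}$$

*Proof.* The density (A.4) is obtained by keeping only the $j$th summand in (A.3).

Suppose first that the line $\mathbb R\theta$ meets no $S_k$. Then every $g_k$ has zero projection in direction $\theta$. Under both (A.3) and (A.4), the conditional law of $\theta\cdot U_t$ given the past is the projection of $f_*$. So any $j$ will do.

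Suppose now that $\mathbb R\theta$ meets $S_j$. Then
$$\operatorname{dist}(\theta,\mathbb R\theta_j)=\operatorname{dist}(\theta_j,\mathbb R\theta)\le h .$$
We claim that, for $\xi_1,\dots,\xi_n\in C_j$ and bounded measurable complex $F$, the expectation of
$$F(\theta_j\cdot U_1,\dots,\theta_j\cdot U_n)\exp\Big(i\sum_{t\le n}\xi_t\cdot U_t\Big)$$
is the same under (A.3) and (A.4). To see this, integrate out $U_n$. By (A.1), the summands with $k\ne j$ contribute nothing. The coefficient of the $j$th summand depends only on $\theta_j\cdot U_1,\dots,\theta_j\cdot U_{n-1}$. Both laws therefore give the same expression, again of the displayed form, with $n-1$ in place of $n$. The claim follows by induction.

The characteristic function of $(\theta\cdot Z_t)_{t\le n}$ at $(s_t)_{t\le n}$ is
$$\prod_{t\le n}\mathcal Fq(rs_t\theta)\ \cdot\ \mathbb E\exp\Big(i\sum_{t\le n}s_t\,\theta\cdot U_t\Big).$$
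If some $|s_t|>1/r$, it vanishes under both laws. Otherwise every $s_t\theta$ lies in $C_j$, and the claim applies with $F=1$. $\square$

The law (A.4) is linear in $D_n^\lambda$, although $Q_\lambda$ is not. We use this to complete a given rule to a mixture with independent projections.

**Lemma A.2.** *Let $0<\delta\le1/2$. Let $\mu$ be a deterministic rule and $\lambda$ a rule such that, for all $t$ and all arguments,*
$$2|\mu_t|+|\lambda_t|\le\frac1J,\qquad R_t:=\frac{D_t^\lambda}{D_t^\mu}\le\frac1{2\delta}.$$
*Then there is a law $P\ge\delta Q_\lambda$ under which, for every $\theta\in\mathbb S$, the sequence $(\theta\cdot Z_t)_{t\le n}$ has the same law as under $Q_\mu$. In particular, each $Z_t$ has the same law under $P$ and $Q_\mu$.*

*Proof.* Define
$$\lambda_t'=\frac{\mu_t-\delta R_{t-1}\lambda_t}{1-\delta R_{t-1}}.$$
Then $|\lambda'_t|\le2|\mu_t|+|\lambda_t|$, so $\lambda'$ is a rule. The identity
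$$D_t^\mu-\delta D_t^\lambda=(D_{t-1}^\mu-\delta D_{t-1}^\lambda)(1+\lambda'_ty_t)$$
gives $D_n^\mu=\delta D_n^\lambda+(1-\delta)D_n^{\lambda'}$. Take $P=\delta Q_\lambda+(1-\delta)Q_{\lambda'}$ and apply Lemma A.1. The last assertion follows from the Cramér–Wold theorem. $\square$

**Lemma A.3.** *There is $c_1>0$ with the following property. Let $0\le a_t\le A\le1/3$, with at most $n_0$ of the $a_t$ nonzero, and suppose that $n_0hA^2\le c_1J^2$. Put $\mu^0_t=0$ and $\mu^1_t=a_t/J$. Then there are laws $P_0,P_1$ with overlap at least $1/9$ such that, for $l=0,1$ and every $\theta\in\mathbb S$, the sequence $(\theta\cdot Z_t)_{t\le n}$ has the same law under $P_l$ and $Q_{\mu^l}$.*

*Proof.* We look for one rule that can be completed towards both $\mu^0$ and $\mu^1$. Write
$$w_t=\mu_t^1y_t,\qquad B_t=D_t^{\mu^1},\qquad z_t=\frac1{1+B_{t-1}},\qquad M_t=\frac{B_t}{1+B_t},$$
and set $\lambda_t=z_t\mu^1_t$. We have $|w_t|\le1/3$ and $M_t/M_{t-1}=(1+w_t)/(1+(1-z_t)w_t)$. Therefore
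$$\frac{1+z_tw_t}{M_t/M_{t-1}}=1+\frac{z_t(1-z_t)w_t^2}{1+w_t}\le e^{w_t^2/2}.$$
Since $M_0=1/2$, multiplying over time gives
$$D_t^\lambda\le2\min(1,B_t)\exp\Big(\frac12\sum_{s\le t}w_s^2\Big). \tag{A.5}$$

Let $\lambda^l$ follow $\lambda$ up to and including the first time at which $\sum_{s\le t}w_s^2>1$, and follow $\mu^l$ afterwards. Up to that time the sum is at most $10/9$, so (A.5) gives
$$D_t^{\lambda^l}/D_t^{\mu^l}\le2e^{5/9}<4 .$$
After that time the ratio is constant. Lemma A.2 with $\delta=1/8$ now gives laws $P_l\ge Q_{\lambda^l}/8$ with the required projections.

The three laws $Q_{\lambda^0}$, $Q_{\lambda^1}$ and $Q_\lambda$ coincide on the event
$$E=\Big\{\sum_{t:\,a_t\ne0}\psi_j(U_t)^2\le J^2/A^2\ \text{ for all }j\Big\}.$$
By (A.2) and (A.3), the conditional expectation of $\exp(\psi_j(U_t)^2)$ given the past is at most $e^{Ch}$. For small $c_1$, Markov's inequality gives
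$$Q_\lambda(E^c)\le J\exp(Cn_0h-J^2/A^2)\le J\exp\big(-J^2/(2A^2)\big)\le\frac19 .$$
The overlap is thus at least $Q_\lambda(E)/8\ge1/9$. $\square$

**Proof of Theorem 3.1.** Put $h=T^{-1/\nu_i}$ and $b=h^{\beta+\tau_i}$. Then $|I|\asymp Tb=h^{-2\beta-v_i}$, and Proposition 3.1 gives the upper bound.

For the lower bounds, let $c_0>0$ be a small constant and put
$$A=c_0h^\beta,\qquad a(u)=A\big(1-|u-t_0/T|/b\big)_+,\qquad a_t=a(t/T).$$
At most $3Tb$ of the $a_t$ are nonzero, and
$$TbA^2h^{v_i}=c_0^2. \tag{A.6}$$
By Lemma B.4, it suffices to find two laws in $\mathcal P_i$ whose overlap is bounded below and whose values of $f_{t_0}(0)$ differ by at least $cA$.

*Step (i): the class $\mathcal P_3$.* Fix a smooth $\chi$ supported in the unit ball with $\partial_1\chi(0)=1$. Let $g(x)=(\partial_1\chi)(x/h)$. Compare independent observations with densities $f_*$ and $f_*+a_tg$. For $L\ge L_0$ and small $c_0$, both laws satisfy Assumption 3.1 and all the weak dependence conditions.

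We have $g=\operatorname{div}F$ for $F(x)=(h\chi(x/h),0,\dots,0)$, and $\|F/f_*\|_{L^\rho(f_*)}\lesssim h^{1+d/\rho}$. By Lemma B.3, the sequence $(Z_t)$ is locally stationary with constant
$$C(A/b)h^{1+d/\rho}=Cc_0\le L,$$
and hence so are its projections.

The two targets differ by $A$. The chi-square divergences of the coordinates sum to at most $CTbA^2h^d=Cc_0^2$, so the overlap is at least $1/2$. When $d=1$ the three exponents coincide, and this step proves the whole theorem.

*Step (ii): the class $\mathcal P_2$, $d\ge2$.* Use the construction with $r=c_2h$, where $c_2$ is a small constant fixed before $c_0$. Then $J\asymp h^{1-d}$. Compare the independent laws $Q_{\mu^0}$ and $Q_{\mu^1}$, where $\mu^0_t=0$ and $\mu_t^1=a_t/J$.

The derivatives of $g_j$ of order $k$ are $O(h^{-k})$, so $\|Af_*\Phi\|_{C^\beta}\lesssim c_0$. All the marginal densities are at most $2f_**q_r$. Hence Assumption 3.1 and the weak dependence conditions hold.

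Each $g_j$ is Lipschitz with constant $C/h$, and $g_j(0)=f_*(0)$. For small $c_2$, this gives $(g_j*q_r)(0)\ge f_*(0)/2$. The two targets therefore differ by at least $Af_*(0)/2$.

We next check local stationarity along every index. Let
$$F_j(x)=\theta_j\int_{-\infty}^0g_j(x+s\theta_j)\,ds .$$
This is a smooth field with divergence $g_j$. Since $S_j$ does not meet $\theta_j^\perp$, the integral of $g_j$ along every line parallel to $\theta_j$ is zero. So, up to sign, the integral defining $F_j(x)$ may be taken over the half-line from $x$ that leads away from $\theta_j^\perp$. The norm increases along this half-line, and hence $f_*\lesssim f_*(x)$ on it. Therefore
$$|F_j(x)|\lesssim hf_*(x)\int_{|\theta_j\cdot x|/h}^\infty|\psi(s)|\,ds,\qquad \|F_j/f_*\|_{L^\rho(f_*)}\lesssim h^{1+1/\rho}.$$

Fix $\theta$. By Lemma A.1, the sequence $(\theta\cdot Z_t)$ under $Q_{\mu^1}$ is distributed as the projection of independent vectors with densities $(f_*+(a_t/J)g_j)*q_r$, for a single $j$. By Lemma B.3, it is locally stationary with constant
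$$C\frac A{Jb}h^{1+1/\rho}\lesssim\frac{c_0h^{\beta+d+1/\rho}}b=c_0 .$$
So both laws belong to $\mathcal P_2$.

Finally, (A.2) gives $\int f_*\Phi^2\lesssim h/J\lesssim h^d$. The chi-square divergences of the $U_t$ sum to at most $CTbA^2h^d=Cc_0^2$. Adding noise does not decrease the overlap, which is thus at least $1/2$.

*Step (iii): the class $\mathcal P_1$, $d\ge2$.* Repeat Step (ii) with $h=T^{-1/\nu_1}$. Since $\tau_1=\tau_2$, everything there remains valid except the final bound on the overlap. By (A.6),
$$3Tb\,hA^2/J^2\lesssim TbA^2h^{2d-1}=c_0^2,$$
so Lemma A.3 applies for small $c_0$. Membership of $\mathcal P_1$ and the value of the target depend only on the laws of the projected sequences. Hence $P_0$ and $P_1$ belong to $\mathcal P_1$, their projections are independent sequences, and their targets differ by at least $Af_*(0)/2$. Their overlap is at least $1/9$. $\square$

The next two proofs use a standard device. Suppose that a law $P$ of $(Z_1,\dots,Z_n)$ has i.i.d. projections in every direction. Concatenate a two-sided sequence of independent blocks with law $P$, and shift it by an independent uniform element of $\{0,\dots,n-1\}$. We call the result the *stationary version* of $P$. It is strictly stationary. Given the shift, each projection is i.i.d. with a law that does not depend on the shift, so it is also i.i.d. unconditionally.

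**Proof of Theorem 3.2.** Put $h=T^{-1/(2\beta+2d-1)}$. For a law in $\mathcal S$, every projection is weakly dependent with constant $L^2$. Use (3.1) with $I=\{1,\dots,T\}$. There is no bias from time averaging, so the risk is $O(h^\beta+(Th^{2d-1})^{-1/2})=O(h^\beta)$.

For the lower bound, take $r=c_2h$, $n=T$ and $a_t=A=c_0h^\beta$ for all $t$. Then $ThA^2/J^2\lesssim c_0^2$, so Lemma A.3 applies. As in Step (ii), the stationary versions of $P_0$ and $P_1$ belong to $\mathcal S$, and their densities at the origin differ by at least $Af_*(0)/2$. The sample is a function of the shift and two blocks. Its two laws therefore have overlap at least $1/81$, and Lemma B.4 finishes the proof. $\square$

**Proof of Theorem 3.3.** Take
$$h=n^{-1/(2d-1)}(\log n)^{-3},\qquad r=h(\log n)^{-3}.$$
Then $J\asymp n^{(d-1)/(2d-1)}$ and $nh/J^2\asymp(\log n)^{-3}$.

Let $\lambda$ be the rule of length $2n$ that equals $-1/J$ up to and including the first time at which $D_t^\lambda>3/2$, and equals zero afterwards. Since $J\ge3$, we have $D_t^\lambda\le2$. Lemma A.2 with $\mu=0$ and $\delta=1/4$ gives a law $P\ge Q_\lambda/4$ with i.i.d. projections and marginal density $f_**q_r$. For $L\ge L_0$ and large $n$, this density satisfies Assumption 3.1 and is at least $1/L$ on the unit ball.

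Let $Q$ be the law given by the constant rule $-1/J$. Under $Q$, the $U_t$ are i.i.d. with density $f_*(1-\Phi)$. This density vanishes on $\{|x|\le s_0h\}$. The laws $Q$ and $Q_\lambda$ coincide on the event
$$E=\Big\{-\frac1J\sum_{s\le t}\psi_j(U_s)\le\log\frac32\ \text{ for all }j\le J,\ t\le2n\Big\},$$
because $\log(1+y)\le y$.

By (A.2), the summands $-\psi_j(U_s)/J$ have mean and variance $O(h/J^2)$ under $Q$. They are bounded by $1/J$. Bernstein's inequality and a union bound give
$$Q(E^c)\le2nJ\exp\Big(-\frac c{(\log n)^{-3}+1/J}\Big)\to0 .$$
The probability that $r|N_t|>s_0h/2$ for some $t\le2n$ is at most $Cn\exp(-c(\log n)^{3/2})$, which also tends to zero. Consequently,
$$P\Big(\min_{t\le2n}|Z_t|\ge s_0h/2\Big)\ge\frac14-o(1).$$
In the stationary version of $P$, the times $1,\dots,n$ lie in one block with probability greater than $1/2$. This proves the first assertion.

For the converse, fix a nonzero smooth radial $K_0$ with $0\le K_0\le\mathbb 1_{\{|x|\le1\}}$. Let $I$ be a nonempty set of times. The sum $\sum_{t\in I}K_0(Z_t/h)$ has mean at least $2c|I|h^d$. By Proposition 3.1, its variance is at most $C|I|h$. Chebyshev's inequality gives
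$$\mathbb P\big(\#\{t\in I:|Z_t|\le h\}<c|I|h^d\big)\lesssim\frac1{|I|h^{2d-1}}. \tag{A.7}$$
Take $I=\{1,\dots,n\}$. $\square$

**Proof of Theorem 3.4.** The argument for (A.7) applies to every design satisfying (R1). Take $I=\{t:|t/T-u_0|\le h\}$, so that $|I|\asymp Th$. Except with probability $O(1/(Th^{2d}))$, the estimator averages at least $cTh^{d+1}$ responses. Conditionally on such a design, its bias is at most $2Lh^\beta$ and its variance is $O(1/(Th^{d+1}))$. Chebyshev's inequality gives (3.2).

For (3.3), take $\sigma=1$ and standard Gaussian errors. Compare $m_0=0$ with
$$m_1(u,z)=\big(\ell-|u-u_0|-|z|\big)_+^\beta .$$
Both satisfy (R2), and they differ by $\ell^\beta$ at $(u_0,0)$.

First take an i.i.d. design with density $f_*$, and $\ell=cT^{-1/(2\beta+d+1)}$. The Kullback–Leibler divergence is at most $CT\ell^{2\beta+d+1}$. For small $c$, the overlap is at least $1/2$. This settles the case in which the first term of $r_T$ is the larger, which includes $d=1$.

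For $d\ge2$, take the design of Theorem 3.3 with $n=\lceil3T^{1-1/(2d)}\rceil$, and let $\ell=cT^{-1/(2d)}(\log T)^{-3}$ with $c$ small. The times with $|t/T-u_0|\le\ell$ are consecutive, and there are at most $n$ of them. By stationarity, with probability at least $1/9$ we have $|Z_t|\ge\ell$ at all these times. On that event, $m_0$ and $m_1$ generate identical data. So the overlap is at least $1/9$, and Lemma B.4 gives (3.3).

The last assertions follow by taking $h$ in (3.2) to be a large multiple of $T^{-1/\max(2\beta+d+1,\,2d)}$. $\square$

## B. Appendix-B

The lemmas below are versions of standard tools. Lemma B.1 is filtered back-projection. Lemma B.3 is the flow argument of [3, 14]. Lemma B.4 is Le Cam's two-point bound; see [16, Chapter 2]. The infinite product in Lemma B.5 goes back to [7].

**Lemma B.1.** *Let $K$ be a real radial Schwartz function on $\mathbb R^d$. There are real functions $\kappa_k$, $k\ge0$, with $|\kappa_k(y)|+|\kappa_k'(y)|\le C(1+|y|)^{-3}$ uniformly in $k$, such that*
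$$h^{-d}K(z/h)=\sum_{k\ge0}h_k^{-d}\int_{\mathbb S}\kappa_k(\theta\cdot z/h_k)\,d\theta,\qquad h_k=2^kh .$$
*Here $d\theta$ is the uniform probability measure on $\mathbb S$.*

*Proof.* Write $\mathcal FK(s\theta)=H(s)$, an even Schwartz function of $s\in\mathbb R$. Fourier inversion in polar coordinates gives
$$K(z)=c_d\int_{\mathbb S}\int_{\mathbb R}|s|^{d-1}H(s)e^{-is\theta\cdot z}\,ds\,d\theta .$$
Let $\zeta$ be smooth and even, equal to one on $[-1,1]$ and supported in $[-2,2]$. Insert the identity
$$1=(1-\zeta(s))+\sum_{k\ge1}\{\zeta(2^{k-1}s)-\zeta(2^ks)\},\qquad s\ne0,$$
and rescale the $k$th term. Then $\kappa_0$ is the Fourier transform of $c_d|s|^{d-1}H(s)(1-\zeta(s))$. For $k\ge1$, $\kappa_k$ is that of $c_d|s|^{d-1}H(2^{-k}s)\{\zeta(s/2)-\zeta(s)\}$. These even functions form a bounded subset of the Schwartz space. $\square$

**Lemma B.2.** *Let $V_t\in\mathbb R^p$ satisfy $\mathbb P(|V_t|\le\ell)\lesssim\ell^p$ for all $\ell>0$. Suppose that $|G|+|\nabla G|\lesssim w$, where $w(v)=(1+|v|)^{-2p-1}$. Then the following hold for all $\ell>0$.*

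*(a) If $(V_t)$ is weakly dependent, then $\operatorname{Var}\sum_{t\in I}G(V_t/\ell)\lesssim|I|\ell^p$.*

*(b) For any coupling of $V_s$ and $V_t$,*
$$|\mathbb EG(V_s/\ell)-\mathbb EG(V_t/\ell)|\lesssim\|V_s-V_t\|_\rho\,\ell^{\,p-1-p/\rho}.$$

*Proof.* Summing over dyadic shells gives $\mathbb Ew(V_t/\ell)\lesssim\ell^p$.

(a) We have $w(v)w(v')\le(1+\max(|v|,|v'|))^{-2p-1}$. The same summation, with (2.2), gives $\mathbb E[w(V_s/\ell)w(V_t/\ell)]\lesssim\ell^{2p}$ for $s\ne t$. The covariance at lag $k$ is also at most $4\|G\|_\infty^2\alpha(k)$ in absolute value, by [6, Theorem A.5]. It remains to note that $\sum_{k\ge1}\min(\ell^{2p},k^{-2})\lesssim\ell^p$.

(b) Treating the cases $|v-v'|\le1$ and $|v-v'|>1$ separately, we get
$$|G(v)-G(v')|\lesssim|v-v'|\,\big(w(v)+w(v')\big).$$
Apply Hölder's inequality. Since $w\le1$, the conjugate norm of $w(V_t/\ell)$ is $O(\ell^{p(1-1/\rho)})$. $\square$

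**Lemma B.3.** *Let $f_*$ be a smooth positive density, $F$ a smooth vector field with $F/f_*$ bounded, and $g=\operatorname{div}F$. Let $a:[0,1]\to[0,A]$ be Lipschitz, with $A|g|\le f_*/2$. Then the functions $f_*+a(t/T)g$ are densities, and independent vectors with these densities satisfy Definition 2.1 with constant $2\operatorname{Lip}(a)\|F/f_*\|_{L^\rho(f_*)}$. This remains true after independent i.i.d. noise is added.*

*Proof.* For $0\le s\le A$, put $p_s=f_*+sg$ and $W_s=-F/p_s$. The field $W_s$ is smooth and bounded, so it generates a global flow $\Psi_s$. Since $\partial_sp_s+\operatorname{div}(p_sW_s)=0$, Liouville's formula shows that $\Psi_s$ carries $f_*$ to $p_s$. As $p_s\ge f_*/2$,
$$\|W_s\|_{L^\rho(p_s)}\le2\|F/f_*\|_{L^\rho(f_*)}.$$
Let $U_t$ be i.i.d. with density $f_*$. Take $V_t=\Psi_{a(t/T)}(U_t)$ and $V_t^{(u)}=\Psi_{a(u)}(U_t)$, and apply Minkowski's inequality along the flow. For the last assertion, add the same noise to both sequences. $\square$

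**Lemma B.4.** *Suppose that $P_0$ and $P_1$ have overlap at least $\delta$, and that a real parameter differs by at least $2\Delta$ between them. Then every estimator has error at least $\Delta$ with probability at least $\delta/2$ under one of the two laws. The overlap is at least $1/2$ if the Kullback–Leibler divergence is at most $1/2$. For product laws, it suffices that the chi-square divergences of the factors sum to at most $1/2$.*

**Lemma B.5.** *The following functions exist.*

*(i) A density $q$ on $\mathbb R^d$ with $\mathcal Fq$ supported in the closed unit ball and $\int_{|x|>s}q\le Ce^{-c\sqrt s}$.*

*(ii) A density $f_*\asymp(1+|x|^2)^{-d-2}$ with $\mathcal Ff_*$ supported in the closed unit ball. All its derivatives are bounded, and its one-dimensional projections have uniformly bounded densities.*

*(iii) A real even Schwartz function $\psi$ on $\mathbb R$ and a number $s_0>0$ such that $|\psi|\le1$, $\psi=1$ on $[-s_0,s_0]$, and $\mathcal F\psi=0$ on $(-1,1)$.*

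*Proof.* (i) With $\operatorname{sinc}y=(\sin y)/y$, let
$$q_1(y)=\prod_{k\ge1}\operatorname{sinc}^2\big(y/(4\sqrt d\,k^2)\big).$$
This is the characteristic function of a sum of independent uniform variables, and the sum is supported in $[-d^{-1/2},d^{-1/2}]$. At least $c\sqrt{|y|}-1$ of the factors are at most $1/4$, so $0\le q_1(y)\le Ce^{-c\sqrt{|y|}}$. Take $q(x)$ proportional to $\prod_{i\le d}q_1(x_i)$.

(ii) Let $w_*$ be the density proportional to $(1+|x|^2)^{-d-2}$, and put $f_*=w_**q$. The ratio $w_*(x-y)/w_*(x)$ and its reciprocal are at most $C(1+|y|^2)^{d+2}$. Hence $f_*\asymp w_*$. The other properties are inherited from $w_*$ or from $q$.

(iii) Let $\omega$ be the characteristic function of a smooth even density supported in $[-1,1]$. It is a real even Schwartz function, with $\omega(0)=1$ and $\sup_{|s|\ge1}|\omega(s)|<1$. Choose $s_0\in(0,1/4)$ such that
$$\min_{|s|\le2s_0}\omega(s)>\sup_{|s|\ge1}|\omega(s)| .$$
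Let $\zeta$ be smooth and even, with values in $[0,1]$, equal to one on $[-s_0,s_0]$ and supported in $(-2s_0,2s_0)$. Define
$$\psi(s)=\omega(s)\sum_{k\in\mathbb Z}(-1)^k\,(\zeta/\omega)(s-k\pi/2).$$
The summands have disjoint supports, and those with $k\ne0$ are supported in $\{|s|>1\}$. Hence $|\psi|\le1$, and $\psi=1$ on $[-s_0,s_0]$. The sum is smooth, even and $\pi$-periodic with mean zero, so its frequencies lie in $2\mathbb Z\setminus\{0\}$. Multiplication by $\omega$ moves frequencies by at most one. Therefore $\mathcal F\psi=0$ on $(-1,1)$. $\square$
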